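# Sharp analysis of lag truncation in neural network forecasting of mixing time series

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network that forecasts a time series from its last $d$ values makes an error that no amount of training removes. For autoregressions of infinite order, existing theory bounds this error by $d^{-a}$, where $a$ is the decay exponent of the coefficients, and uses mixing only to control estimation. We show that mixing also reduces the truncation error, and we determine by how much. For contractive non-linear autoregressions with regular noise, the worst-case error is $d^{-a-1/2}$ under exponential $\alpha$-mixing and $d^{-a-1}$ under exponential $\beta$-mixing, up to logarithmic factors. We also obtain sharp exponents under sub-exponential mixing. If the regression function is itself a non-degenerate network of finite width acting on the whole past, exponential mixing rules out polynomial memory. In that case $O(\log^2 n)$ lags give a prediction error of order $n^{-1}\log^6 n$ from $n$ observations.

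## 1 Introduction

A feed-forward network predicts the next value of a series from a window of $d$ past values. Its prediction error has two parts. One comes from estimation, and the other from the lags that the network never sees. In this work we determine how large the second part can be when the series mixes rapidly.

The first part is well studied. Schmidt-Hieber [2] proved nearly optimal rates for sparse ReLU networks with independent data. These rates were extended to mixing data in [1, 3, 4], with applications to autoregressions of fixed order. Earlier, [5, 6] selected the window length from mixing data by penalization.

The second part is usually bounded through a continuity assumption on the dependence on the past. Doukhan and Wintenberger [7] approximate a chain with Lipschitz coefficients $\phi_i$ by a Markov chain of order $d$, at a cost of order $\sum_{i>d}\phi_i$. For discrete chains see [8]. Sharan et al. [9] bound the logarithmic loss by the past–future mutual information divided by $d$. For *linear* prediction, classical results tie the truncation error to the smoothness of the spectral density [11, 12]. Without restrictions on the model there is no such link. Szpankowski and Vaccaro [10] give sources of arbitrarily large Markov order in which each symbol is independent of everything before its predecessor.

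The treatment of infinite-order autoregressions by Ma and Safikhani [1] raises a question that lies between these cases. Their Theorem 2 assumes both that the series is exponentially $\alpha$-mixing and that its coefficients satisfy $\sum_i(1+i)^a|\phi_i|<\infty$. The first condition controls estimation, and the second bounds the truncation error by $d^{-a}$. This leads to $d\asymp n^{1/(a+1)}$ lags and the rate $n^{-a/(a+1)}\log^5n$. We ask how the two conditions interact: **how much memory can a rapidly mixing autoregression have?**

For non-linear autoregressions, we show that exponential $\alpha$-mixing raises the exponent from $a$ to $a+\frac12$, and that exponential $\beta$-mixing raises it to $a+1$ (Theorem 1). Neither gain can be increased (Theorem 2). To our knowledge, these are the first results in which a mixing rate improves the tail bound $\sum_{i>d}\phi_i$ for a non-linear model. They also show that the choice between the two mixing conditions changes the required input dimension by a power. Finally, polynomial memory is impossible in the linear model of [1] and in its finite-network generalization, and nearly parametric rates follow (Theorem 3).

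*Notation.* For a random variable $U$, $\|U\|_2=(\mathbb EU^2)^{1/2}$. For a vector $v$, $|v|$ is its Euclidean norm. The letters $C,c$ denote positive constants that may change between lines. We write $u\lesssim v$ if $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$. Finally, $(u)_+=\max(u,0)$. Our exponent $a$ is called $\alpha$ in [1].

## 2 Setup

Section 2.1 recalls the network class. Section 2.2 introduces the model and the truncation error.

### 2.1 Background on sparse networks

As in [1, 2], $\mathcal F(L,\mathbf p,s,F)$ consists of the ReLU networks
$$f(x)=W_L\sigma_{\mathbf v_L}W_{L-1}\cdots W_1\sigma_{\mathbf v_1}W_0x,\qquad \sigma_{\mathbf v}(x)=\big((x_i-v_i)_+\big)_i,$$
with width vector $\mathbf p$. All parameters lie in $[-1,1]$, at most $s$ of them are non-zero, and $|f|\le F$ on the input domain $[-K,K]^d$. We regard such an $f$ as a function of an infinite sequence that reads only the first $d$ entries.

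### 2.2 Model

Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary real process with
$$X_t=f_0(\mathbf X_t)+\epsilon_t,\qquad \mathbf X_t=(X_{t-1},X_{t-2},\dots).\tag{1}$$
Let $\hat f$ be a network with $d$ inputs, fitted to $X_{1-d},\dots,X_n$. Its prediction error is
$$R(\hat f,f_0)=\mathbb E\big(\hat f(\mathbf X')-f_0(\mathbf X')\big)^2,$$
where $\mathbf X'$ is a copy of $\mathbf X_0$ independent of the data.

Put $A_d=(X_{-1},\dots,X_{-d})$ and $\mu_d(A_d)=\mathbb E[X_0\mid A_d]$. The *truncation error* is
$$b(d)=\|f_0(\mathbf X_0)-\mu_d(A_d)\|_2.$$
Under Assumption 1 below, $b$ is non-increasing and
$$R(\hat f,f_0)=b(d)^2+\mathbb E\big(\hat f(\mathbf X')-\mu_d(\mathbf X')\big)^2 .$$
ReLU networks are dense in $L^2$. Hence $b(d)^2$ is the infimum of the prediction error over all networks with $d$ inputs.

The coefficient $\alpha(k)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(X_t,t\le0)$ and $E'\in\sigma(X_t,t\ge k)$. The coefficient $\beta(k)$ is the total variation distance between the joint law of these two half-series and the product of their laws.

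## 3 Main results

We first state the assumptions and the two general theorems. Section 3.1 then treats models with a finite structure.

**Assumption 1.** $|X_t|\le K$. The error $\epsilon_t$ is centered, has positive variance, and is independent of $\mathbf X_t$.

**Assumption 2.** There are $a,M>0$ and $\phi_i\ge0$ with $\sum_{i\ge1}(1+i)^a\phi_i\le M$ such that
$$|f_0(x)-f_0(x')|\le\sum_{i\ge1}\phi_i|x_i-x_i'|\qquad\text{for } x,x'\in[-K,K]^{\mathbb N}.$$

**Assumption 3.** For some $\gamma\in(0,1]$ and $C_0,c_0>0$, we have $\alpha(k)\le C_0\exp(-c_0k^\gamma)$ for all $k\ge1$.

**Assumption 4.** The error has a density $p$ such that $\sqrt p$ is absolutely continuous and the Fisher information $I=4\int((\sqrt p)')^2$ is finite.

For linear $f_0$ and $\gamma=1$, Assumptions 1–3 follow from the hypotheses of Theorem 2 in [1]. The case $\gamma<1$ is the sub-exponential mixing considered in [4]. Assumption 4 limits how much one observation reveals about a small shift of its mean. One of our bounds also uses $\sum_i\phi_i<1$, the standard sufficient condition for (1) to have a stationary solution [7].

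**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $d\ge2$.*

*(i) Suppose that Assumptions 3 and 4 hold, $\sum_i\phi_i<1$, and $2a+\gamma>1$. Then*
$$b(d)\le C\,d^{-a-\frac{\gamma}{1+\gamma}}(\log d)^{\frac2{1+\gamma}}.$$

*(ii) Suppose that Assumption 3 holds with $\beta(k)$ in place of $\alpha(k)$. Then*
$$b(d)\le C\,d^{-a-1}(\log d)^{1/\gamma}.$$

*The constant $C$ depends only on the constants in the assumptions and, in (i), on a lower bound for $1-\sum_i\phi_i$.*

Under exponential mixing the condition $2a+\gamma>1$ is automatic, and (i) reads $b(d)\lesssim d^{-a-1/2}\log d$. The next theorem shows that both exponents are sharp.

**Theorem 2.** *Fix $a,M>0$ and $\gamma\in(0,1]$ with $2a+\gamma>1$. Let $(d_j)_{j\ge1}$ be integers with $d_1$ sufficiently large and $d_{j+1}\ge d_j^4$. For each of the following statements, there is a process satisfying Assumptions 1, 2, 4 and $\sum_i\phi_i\le\frac12$ for which it holds.*

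*(i) Assumption 3 holds, and $b(d_j)\ge c\,4^{-j}d_j^{-a}(d_j\log d_j)^{-\gamma/(1+\gamma)}$ for all $j$.*

*(ii) $\beta(k)\le C_0e^{-c_0k}$ for all $k\ge1$, and $b(d_j)\ge c\,4^{-j}d_j^{-a-1}$ for all $j$.*

*The error law and the constants $K,C_0,c_0,c$ do not depend on the sequence $(d_j)$.*

Taking $d_1=d$ gives a worst-case lower bound at every large $d$. Since $4^j\lesssim\log d_j$, a single process also attains each exponent for infinitely many $d$. Up to logarithmic factors, the worst cases are as follows. Sharpness in the first row is checked at the end of Section A.3.

| Mixing condition | Truncation error $b(d)$ | Lags needed for $b(d)\le\varepsilon$ |
|---|---|---|
| None | $d^{-a}$ | $\varepsilon^{-1/a}$ |
| Exponential $\alpha$-mixing | $d^{-a-1/2}$ | $\varepsilon^{-2/(2a+1)}$ |
| Exponential $\beta$-mixing | $d^{-a-1}$ | $\varepsilon^{-1/(a+1)}$ |

**Remark 1.** The exponents arise as follows. Between lags $d/2$ and $d$, some block of $k=d/\rho$ consecutive lags has total coefficient $O(d^{-a}/\rho)$. Erasing it separates the recent lags from the remote ones. Under $\beta$-mixing a logarithmic gap makes the two groups nearly independent, so $\rho$ can be almost $d$.

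In contrast, $\alpha$-mixing controls only products of one function of each group. To reach accuracy $d^{-a}/\rho$ we use about $e^\rho$ such products, up to logarithms in the exponent. This requires $k^\gamma\gtrsim\rho$, and so $\rho\approx d^{\gamma/(1+\gamma)}$.

### 3.1 Linear and finite-network examples

The processes in Theorem 2 contain interactions of unbounded order. We now consider regression functions that see the past through finitely many linear filters:
$$f_0(x)=g\Big(\sum_{i\ge1}\theta_ix_i\Big),\qquad \theta_i\in\mathbb R^r,\quad\sum_i|\theta_i|<\infty,\quad g:\mathbb R^r\to\mathbb R\text{ Lipschitz}.\tag{2}$$
The linear model of [1] is the case $r=1$, $g(z)=z$. When $g$ is a ReLU network, $f_0$ is a network of finite width with infinitely many inputs. Write $Z=\sum_i\theta_iX_{-i}$.

**Assumption 5.** The vectors $\theta_i$ span $\mathbb R^r$, and $\mathbb E[\nabla g(Z)\nabla g(Z)^\top]$ is non-singular.

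This assumption excludes redundant filters. Under Assumption 4 and the spanning condition, $Z$ has a density. The gradient therefore exists almost surely, by Rademacher's theorem.

For an estimator with values in a class $\mathcal F$, define the optimization error as in [1, 2]:
$$\Delta_n=\mathbb E\Big[\frac1n\sum_{t=1}^n(X_t-\hat f(\mathbf X_t))^2-\inf_{f\in\mathcal F}\frac1n\sum_{t=1}^n(X_t-f(\mathbf X_t))^2\Big].$$

**Theorem 3.** *Consider model (2) under Assumptions 1 and 3 with $\gamma=1$. The constants below may depend on the process.*

*(a) If $r=1$ and $g(z)=z$, then $|\theta_i|\le Ce^{-ci}$.*

*(b) If Assumptions 4 and 5 hold, then $|\theta_i|\le Ce^{-c\sqrt i}$.*

*(c) For a large enough constant $C_*$, let $d=\lceil C_*\log n\rceil$ in case (a) and $d=\lceil C_*\log^2n\rceil$ in case (b). Let $\mathcal F=\mathcal F(L,\mathbf p,s,F)$ have $d$ inputs, fixed $L$ and $F$, and $s\lesssim d$. Suppose that $\mathcal F$ contains $f^*(x)=g(\sum_{i\le d}\theta_ix_i)$. Then, for $n\ge2$, every estimator with values in $\mathcal F$ satisfies*
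$$R(\hat f,f_0)\le C\Big(\Delta_n+\frac{d^2\log^2n}{n}\Big).$$

Such a class exists whenever $g$ is a fixed ReLU network, including the identity. One scales the parameters into $[-1,1]$ and restores the scale by replicating the last hidden layer. Least squares then has prediction error $O(n^{-1}\log^4n)$ in case (a) and $O(n^{-1}\log^6n)$ in case (b).

**Remark 2.** Part (a) is in substance classical [11], and we include it for its consequence. Under the hypotheses of Theorem 2 in [1], logarithmically many lags suffice whatever the value of $a$, so the rate $n^{-a/(a+1)}$ is not the best attainable. Part (b) is a non-linear counterpart.

## 4 Conclusion

We studied the part of a network's prediction error that is caused by its finite input window. Exponential mixing improves the decay exponent of this error by one half in the $\alpha$-mixing case and by one in the $\beta$-mixing case, and both gains are sharp. For non-degenerate networks of finite width, it makes the error smaller than any power of the window length.

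Several points remain open. The logarithmic factors in Theorems 1 and 2 do not match. We do not know whether Theorem 1(i) holds without contraction, without regular errors, or when $2a+\gamma\le1$. We also do not know whether the decay in Theorem 3(b) is always geometric.

## References

[1] M. Ma and A. Safikhani. Theoretical analysis of deep neural networks for temporally dependent observations. arXiv:2210.11530, 2022.

[2] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48, 2020.

[3] D. Kurisu, R. Fukami and Y. Koike. Adaptive deep learning for nonlinear time series models. *Bernoulli*, 31, 2025.

[4] W. Kengne and M. Wade. Deep learning from strongly mixing observations: sparse-penalized regularization and minimax optimality. arXiv:2406.08321.

[5] D. S. Modha and E. Masry. Memory-universal prediction of stationary random processes. *IEEE Transactions on Information Theory*, 44, 1998.

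[6] R. Meir. Nonparametric time series prediction through adaptive model selection. *Machine Learning*, 39, 2000.

[7] P. Doukhan and O. Wintenberger. Weakly dependent chains with infinite memory. *Stochastic Processes and their Applications*, 118, 2008.

[8] S. Gallo, M. Lerasle and D. Y. Takahashi. Markov approximations of chains of infinite order in the $\bar d$-metric. arXiv:1107.4353.

[9] V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.

[10] W. Szpankowski and U. Vaccaro. Temporal information. arXiv:2612.48381.

[11] U. Grenander and M. Rosenblatt. An extension of a theorem of G. Szegő and its application to the study of stochastic processes. *Transactions of the AMS*, 76, 1954.

[12] G. Baxter. An asymptotic result for the finite predictor. *Mathematica Scandinavica*, 10, 1962.

[13] P. Doukhan. *Mixing: Properties and Examples*. Springer, 1994.

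[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17, 1988.

[16] Y. Mansour, N. Nisan and P. Tiwari. The computational complexity of universal hashing. *Theoretical Computer Science*, 107, 1993.

# Appendix

Section A.1 contains the lemmas for the upper bounds. Sections A.2–A.4 prove the three theorems.

## A Proofs for Section 3

Under Assumption 1 the errors are i.i.d., $|f_0(\mathbf X_t)|\le K$ and $|\epsilon_t|\le2K$. We choose $\mu_j$ with values in $[-K,K]$ and write
$$V_j=f_0(\mathbf X_0)-\mu_j(A_j),$$
so that $b(j)=\|V_j\|_2$.

We use two standard facts. The first is Ibragimov's inequality [13]. If $U$ and $U'$ are functions of two half-series at distance at least $k$, then
$$|\operatorname{Cov}(U,U')|\le4\alpha(k)\|U\|_\infty\|U'\|_\infty.\tag{3}$$

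The second concerns two densities $\pi,\pi'$ on $\mathbb R^N$ whose successive conditional densities are translates of $p$. If the centers at step $i$ differ by at most $u_i$ for every history, then
$$\int(\sqrt\pi-\sqrt{\pi'})^2\le\frac I4\sum_iu_i^2.\tag{4}$$
For $N=1$ this is the translation inequality for $\sqrt p$. The general case follows by integrating $\sqrt{\pi\pi'}$ one coordinate at a time.

### A.1 Auxiliary lemmas

We say that a function $H(x,w)$ has *size at most $D$* if it is a finite sum $\sum_\nu c_\nu(x)e_\nu(w)$ with $\sum_\nu\|c_\nu\|_\infty\|e_\nu\|_\infty\le D$.

**Lemma 1.** *Let Assumption 1 hold, and let $H=H(A_j,\mathbf X_{-j-k})$ for a bounded function $H$. Then*
$$b(j)\le\|V_j-H\|_2+|\mathbb EV_jH|^{1/2},\qquad|\mathbb EV_jH|\le4K\|H\|_\infty\beta(k).$$
*If $H$ has size at most $D$, then also $|\mathbb EV_jH|\le8KD\alpha(k)$.*

*Proof.* The first bound follows from $b(j)^2\le b(j)\|V_j-H\|_2+|\mathbb EV_jH|$.

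Since $\epsilon_0$ is centered and independent of $\mathbf X_0$, we have $\mathbb EV_jH=\mathbb E[(X_0-\mu_j(A_j))H]$. This expectation is zero when $\mathbf X_{-j-k}$ is replaced by an independent copy. The definition of $\beta(k)$ now gives the second bound. Applying (3) to each product gives the third. ∎

**Lemma 2.** *Let Assumption 2 hold, and let $k,l$ be integers with $1\le k\le l/2$. There is a $j$ with $l/2\le j\le l-k$ such that*
$$\sum_{i=j+1}^{j+k}\phi_i\le2^{a+2}Mk\,l^{-a-1}.$$

*Proof.* The interval $(\lceil l/2\rceil,l]$ contains $\lfloor l/(2k)\rfloor\ge l/(4k)$ disjoint blocks of length $k$. Its coefficients sum to at most $M(l/2)^{-a}$. ∎

Call $h:\mathbb R^l\to\mathbb R$ an *$(\eta,\delta)$-predictor of order $l$* if
$$\mathbb P\big(|f_0(\mathbf X_0)-h(A_l)|>\eta\big)\le\delta.$$
For $l=0$, $h$ is a constant. The next lemma shows that good predictors limit the dependence of a block on its past.

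**Lemma 3.** *Let Assumptions 1 and 4 hold. For $0\le i<j$, let $h_i$ be an $(\eta_i,\delta)$-predictor of order $i$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le j\delta$ such that, for every measurable $u$,*
$$\mathbb E\big[|u(A_j,\mathbf X_{-j})|\mathbf 1_{\mathcal E}\big]\le\exp\Big(2I\sum_{i<j}\eta_i^2\Big)\sup_x\|u(x,\mathbf X_{-j})\|_2.$$

*Proof.* Fix $\eta\ge0$. Put $w(x)=\int_{x-\eta}^{x+\eta}|(\sqrt p)'|$ and $\tilde p=p+w^2$. By Young's inequality, $\omega:=\int w^2\le I\eta^2$.

For $|v|\le\eta$, the translate $p_v=p(\cdot-v)$ satisfies $|\sqrt{p_v}-\sqrt p|\le w$. Where $\sqrt p\ge w$, this gives $|p_v-\tilde p|\le2w\sqrt p$. Elsewhere it gives $-\tilde p\le p_v-\tilde p\le2w\sqrt p$, and there $\tilde p\le2w^2$. In both cases $(p_v-\tilde p)^2\le4w^2\tilde p$. Hence
$$\int p_v^2/\tilde p\le4\omega+2-(1+\omega)=1+3\omega.$$
The probability density $\bar p_\eta=\tilde p/(1+\omega)$ therefore satisfies
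$$\int p_v^2/\bar p_\eta\le e^{4I\eta^2}\qquad(|v|\le\eta).\tag{5}$$

The coordinate $X_{i-j}$ has $i$ predecessors inside $A_j$. Let $\mathcal E$ be the event that, for every $i<j$, the value of $h_i$ at these predecessors is within $\eta_i$ of $f_0(\mathbf X_{i-j})$. By stationarity, $\mathbb P(\mathcal E^c)\le j\delta$.

Let $\pi(\cdot\mid\mathbf X_{-j})$ be the conditional density of $A_j$. Let $q$ be the density on $\mathbb R^j$ whose successive conditional densities, from oldest to newest, are $\bar p_{\eta_i}(\cdot-h_i)$. This density does not depend on $\mathbf X_{-j}$. Integrating from the newest coordinate to the oldest and using (5), we get
$$\int\mathbf 1_{\mathcal E}\,\pi^2/q\le\exp\Big(4I\sum_{i<j}\eta_i^2\Big).$$
The lemma follows from the Cauchy–Schwarz inequality under the product of $q$ and the law of $\mathbf X_{-j}$. ∎

We next build test functions that $\alpha$-mixing can control. The tools are the noise operator and the Efron–Stein decomposition [14, Chapter 8].

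**Lemma 4.** *Let $\xi=(\xi_1,\dots,\xi_N)$ have independent coordinates, each taking at most $N$ values. Let $\eta>0$ and $\rho,\Lambda\ge1$. Suppose that*
$$|H(x,z)-H(x,z')|\le\sum_iw_i\mathbf 1\{z_i\ne z_i'\},\qquad\sum_iw_i\le\rho\eta.$$
*For each integer $r\ge\rho\Lambda$ there are functions $\chi(x,z)\in[0,1]$ and $\chi_r(x,z)$ with these properties.*

1. *$\chi\le e^{-\Lambda}$ where $H\le\eta$, and $\chi\ge\frac12$ where $H>7\eta$.*
2. *$\|\chi_r(x,\xi)\|_2\le1$ and $\|\chi(x,\xi)-\chi_r(x,\xi)\|_2\le e^{-r/\rho}$ for every $x$.*
3. *$\chi_r$ has size at most $(2N+2)^{3r}$.*

*Proof.* Call coordinate $i$ *light* if $w_i\le\eta/\Lambda$. At most $\rho\Lambda\le r$ coordinates are not light. Obtain $z^*$ from $z$ by resampling each light coordinate from its law, independently with probability $1/\rho$. Put
$$\chi(x,z)=\mathbb P\big(H(x,z^*)>4\eta\big).$$
Let $w^*$ be the sum of the $w_i$ over the resampled coordinates. Since $e^v-1\le2v$ on $[0,1]$, we have $\mathbb Ee^{\Lambda w^*/\eta}\le e^{2\Lambda}$. Thus $\mathbb P(w^*\ge3\eta)\le e^{-\Lambda}$, which proves property 1.

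Now fix $x$ and the coordinates that are not light. Let $\sum_S\kappa_S$ be the Efron–Stein decomposition of $\mathbf 1\{H>4\eta\}$ in the light coordinates. Its terms are orthogonal. Among the light coordinates, $\kappa_S$ depends only on those in $S$, and $|\kappa_S|\le2^{|S|}$. Moreover,
$$\chi=\sum_S(1-1/\rho)^{|S|}\kappa_S.$$
Let $\chi_r$ be the part of this sum with $|S|\le r$. Parseval's identity gives property 2.

There are at most $(N+1)^r$ sets with $|S|\le r$. Each corresponding term depends on at most $2r$ coordinates of $z$. Expanding it in the indicators of their values shows that it has size at most $2^rN^{2r}$. This gives property 3. ∎

The last lemma turns one family of predictors into a better one.

**Lemma 5.** *Assume the hypotheses of Theorem 1(i). Let $l\ge0$, $\Lambda\ge1$ and $J\ge0$. Suppose that for each $i<l$ there is an $(\eta_i,e^{-\Lambda})$-predictor of order $i$, with $2I\sum_{i<l}\eta_i^2\le J$. Then there is an $(\eta',\delta')$-predictor of order $l$ with*
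$$\eta'=C(1+l)^{-a}\min\Big\{1,\frac{(J+\Lambda)\log(2+l)}{(1+l)^\gamma}\Big\}^{\frac1{1+\gamma}},\qquad\delta'=C(1+l)^{a+2}e^{-\Lambda/2}.$$

*Proof.* For a large constant $C_1\ge2$, define $\rho$ by
$$\rho^{1+\gamma}=\frac{l^\gamma}{C_1(J+\Lambda)\log(2+l)}.\tag{6}$$
If $\rho<2$, the minimum in $\eta'$ is bounded below by a positive constant, and $f_0(A_l,0,0,\dots)$ is a suitable predictor. Otherwise $2\le\rho\le l$. Put $k=\lfloor l/\rho\rfloor$, take $j$ from Lemma 2, and write $V=V_j$.

*Step 1: reduction to independent variables.* Extend $f_0$ by clipping each argument to $[-K,K]$. For a bounded sequence $e$, consider the equations
$$x_i=f_0(x_{i+1},x_{i+2},\dots)+e_i,\qquad i\ge1.$$
Since $\sum_i\phi_i<1$, they have a unique bounded solution $x(e)$. Iterating the Lipschitz bound gives
$$|x_i(e)-x_i(e')|\le\sum_{n\ge0}\psi_n|e_{i+n}-e'_{i+n}|,\qquad\psi=\sum_{m\ge0}\phi^{*m},$$
where $\phi^{*m}$ is the $m$-th convolution power. Put $a'=\min(a,1)$. The sequence $\psi$ is summable, and subadditivity of $n^{a'}$ gives
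$$\sum_nn^{a'}\psi_n\le M\sum_{m\ge1}m\Big(\sum_i\phi_i\Big)^{m-1}<\infty.$$

We have $\mathbf X_{-j-k}=x(e)$ for $e_\nu=\epsilon_{-j-k-\nu}$. Let $\mathbf 0$ denote $k$ zeros. The map $e\mapsto f_0(A_j,\mathbf 0,x(e))$ has Lipschitz coefficients $v_\nu=\sum_{i=1}^\nu\phi_{j+k+i}\psi_{\nu-i}$. They satisfy
$$\sum_\nu v_\nu\le Cl^{-a},\qquad\sum_\nu\nu^{a'}v_\nu\le C.$$

Let $N=\lceil(4K+1)l^{(a+1)/a'}\rceil$. For $\nu\le N$, let $\xi_\nu$ be $e_\nu$ rounded towards zero to a multiple of $1/l$. These variables are independent, take at most $N$ values each, and are functions of $\mathbf X_{-j-k}$. Define
$$H(A_j,\xi)=f_0\big(A_j,\mathbf 0,x(\xi,0,0,\dots)\big)-\mu_j(A_j).$$
Erasing the block costs $O(kl^{-a-1})$. Truncating and rounding $e$ cost $O(l^{-a-1})$. Hence
$$|V-H(A_j,\xi)|\le\eta:=C_2l^{-a}/\rho,$$
where $C_2\ge1$ does not depend on $C_1$. We take $C_2$ large enough that Lemma 4 applies with $w_\nu=4Kv_\nu$.

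*Step 2: use of mixing.* Apply Lemma 4 with $r=\lceil\rho(J+\Lambda)\rceil$, and put $D=(2N+2)^{3r}$. By (6),
$$\log(4C_0D^2)+\Lambda\le C\rho(J+\Lambda)\log(2+l)=\frac C{C_1}\Big(\frac l\rho\Big)^\gamma.$$
Since $k\ge l/(2\rho)$, a large $C_1$ ensures that $4D^2\alpha(k)\le e^{-\Lambda}$.

From now on, $\chi$ and $\chi_r$ are evaluated at $(A_j,\xi)$. Lemma 1 gives
$$|\mathbb EV\chi_r|\le2Ke^{-\Lambda}.$$
The function $\chi_r^2$ has size at most $D^2$. Its mean is at most $1$ under the product of the laws of $A_j$ and $\xi$. By (3), $\mathbb E\chi_r^2\le2$ under the true law, and so $\|\chi-\chi_r\|_2\le3$. Using Lemma 3 on $\mathcal E$ and the Cauchy–Schwarz inequality on $\mathcal E^c$, we obtain
$$\mathbb E|\chi-\chi_r|\le e^{J-r/\rho}+3\sqrt{le^{-\Lambda}}\le e^{-\Lambda}+3\sqrt l\,e^{-\Lambda/2}.$$

*Step 3: the new predictor.* If $V<0$, then $H<\eta$. If $V>8\eta$, then $H>7\eta$. Since $|V|\le2K$, property 1 of Lemma 4 gives
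$$\mathbb EV\chi\ge4\eta\,\mathbb P(V>8\eta)-2Ke^{-\Lambda}.$$
Together with Step 2, this yields
$$4\eta\,\mathbb P(V>8\eta)\le12K\sqrt l\,e^{-\Lambda/2}.$$
The same argument applies to $-V$ and $-H$. As $\eta\ge l^{-a-1}$, the function $\mu_j$ is an $(8\eta,\,6Kl^{a+3/2}e^{-\Lambda/2})$-predictor of order $j\le l$, and hence of order $l$. Substituting (6) into $\eta$ completes the proof. ∎

### A.2 Proof of Theorem 1

*Part (i).* Put $\tau=(2a+\gamma-1)/2>0$ and $\vartheta_m=(1-m\tau)_+$. We prove the following claim by induction on $m\ge0$.

*Claim.* For every $B\ge2$ there is a constant $C$ with this property. For every $d\ge2$ there are $(\eta_l,d^{-B})$-predictors of all orders $l\le d$ such that
$$\sum_{i<l}\eta_i^2\le C(1+l)^{\vartheta_m}\log d\qquad(l\le d).$$

For $m=0$, use the zero predictor with $\eta_l=K$.

Suppose that the claim holds for $m$, and fix $B$. Use the claim with an exponent $B'$, and apply Lemma 5 at each $l\le d$ with
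$$\Lambda=B'\log d,\qquad J=C(1+l)^{\vartheta_m}\log d.$$
If $B'$ is large enough, independently of $d$, the new failure probabilities are at most $d^{-B}$. Since $\min(1,v)^{2/(1+\gamma)}\le v$, the new accuracies satisfy
$$\eta_l'^{\,2}\le C(1+l)^{\vartheta_m-1-2\tau}\log(2+l)\log d.$$
Consequently,
$$\sum_{i<l}\eta_i'^{\,2}\le C(1+l)^{\vartheta_{m+1}}\log d\sum_{i\ge0}(1+i)^{-1-\tau}\log(2+i).$$
The series converges, so the claim holds for $m+1$.

For $m=\lceil1/\tau\rceil$ we have $\vartheta_m=0$. Apply Lemma 5 once more, with $l=d$ and $J+\Lambda\asymp\log d$. It gives a predictor of order $d$ with accuracy $\eta'\le Cd^{-a}(d^{-\gamma}\log^2d)^{1/(1+\gamma)}$ and failure probability at most $d^{-2a-2}$. Clipping this predictor to $[-K,K]$ shows that
$$b(d)^2\le\eta'^{\,2}+4K^2d^{-2a-2}.$$

*Part (ii).* Choose $k=\lceil(C\log d)^{1/\gamma}\rceil$ so that $\beta(k)\le C_0d^{-2a-2}$. We may assume $k\le d/2$, since otherwise $d$ is bounded. Take $j$ from Lemma 2 with $l=d$, and put
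$$H=f_0(A_j,\mathbf 0,\mathbf X_{-j-k})-\mu_j(A_j).$$
Then $\|H\|_\infty\le2K(1+M)$ and $|V_j-H|\le Ckd^{-a-1}$. Lemma 1 gives $b(d)\le b(j)\le Ckd^{-a-1}$. ∎

### A.3 Proof of Theorem 2

We add to the noise a weak signal computed from its past digits. The signal uses two familiar devices: random Toeplitz hashing [16], and the small discrepancy of the inner product modulo 2 [15].

**Step 1: the process.** Let $x_t,y_t,z_t$ be independent fair bits, and put $S_t=x_t+2y_t+4z_t$. Let $\zeta_t$ be i.i.d. and independent of the bits. Their density $p_\zeta$ is symmetric, is supported in $[-\frac14,\frac14]$, and has a smooth square root. Put
$$\epsilon_t=S_t-\tfrac72+\zeta_t.$$
Both $\zeta_t$ and $\epsilon_t$ satisfy Assumption 4, with the same $I$.

Let $m_j=2d_j$. Put $n_j=(m_j\log m_j)^{\gamma/(1+\gamma)}$ for (i), and $n_j=m_j$ for (ii). In Steps 3 and 4 we choose shift-invariant polynomials $P_j(t)$ over $\mathbb F_2$ in the bits. The polynomial $P_j(t)$ uses at most $Cn_j$ of the times $t-m_j,\dots,t-1$, and no others. For a small constant $\kappa>0$, define
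$$c_j=\frac{\kappa4^{-j}}{m_j^an_j},\qquad G_t=\sum_jc_j(-1)^{P_j(t)},\qquad X_t=G_t+\epsilon_t.$$
Since $a+\gamma/(1+\gamma)\ge a+\gamma/2>\frac12$, we have
$$c_{j+1}\le c_j/4,\qquad m_jc_j^2\le\kappa^216^{-j}.\tag{7}$$
For small $\kappa$ we have $|G_t|\le\frac18$. Thus $|X_t+\frac72-S_t|\le\frac38$, and we may take $K=4$.

For $v\in[-4,4]$, define a law $\nu_v$ on $\{0,\dots,7\}$ as follows. It is the point mass at $s$ when $|v+\frac72-s|\le\frac38$. It is interpolated linearly between these intervals and is constant beyond them. The map $v\mapsto\nu_v$ is $4$-Lipschitz in total variation.

Let $f_0(v_1,v_2,\dots)$ be the mean of $G_0$ when the $S_{-i}$ are drawn independently from $\nu_{v_i}$. Then $f_0(\mathbf X_t)=G_t$, and $f_0$ has Lipschitz coefficients
$$\phi_i=8\sum_{j:\,P_j\text{ uses lag }i}c_j.$$
Hence $\sum_i(1+i)^a\phi_i\le C\kappa\le\min(M,\frac12)$ for small $\kappa$. This verifies Assumptions 1, 2 and 4 and the contraction condition.

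**Step 2: a bound on the mixing coefficients.** Fix $k\ge1$. Let $W^-$ be the bits at times $t\le0$, and $W^+$ those at times $t>k$. The remaining bits form the *gap*.

A *pattern* $T$ is a finite set of pairs $(t,j)$ with $k<t\le k+m_j$. A pair is *long* if $t\le m_j$, and a pattern is long if it contains a long pair. Put
$$P_T=\sum_{(t,j)\in T}P_j(t),\qquad Q_T(W^-,W^+)=\mathbb E\big[(-1)^{P_T}\mid W^-,W^+\big].$$
Unless $T$ is long, $Q_T$ does not depend on $W^-$. Let $\|Q_T\|_{\rm op}$ be the supremum of $|\mathbb E[u(W^-)Q_Tv(W^+)]|$ over $\|u\|_2,\|v\|_2\le1$.

We claim that there are weights $\omega_T\ge0$, which do not depend on the polynomials, such that $\sum_T\omega_T\le2$ and
$$\alpha(k+1)^2\le\sum_{T\text{ long}}\omega_T\|Q_T\|_{\rm op}^2,\qquad\beta(k+1)^2\le\sum_{T\text{ long}}\omega_T\,\mathbb EQ_T^2.\tag{8}$$

For $t>k$, let $j(t)$ be the least $j$ with $m_j\ge t-k$. Put
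$$Y_t=\zeta_t+\sum_{j\ge j(t)}c_j(-1)^{P_j(t)}.$$
Then $X_t$ is a function of $W^+$ and $Y_t$. Expand the density of $Y_t$ in a Walsh series in signs $s_j\in\{\pm1\}$:
$$p_\zeta\Big(v-\sum_{j\ge j(t)}c_js_j\Big)=q_t(v)\Big(1+\sum_{E\ne\emptyset}e_{t,E}(v)\prod_{j\in E}s_j\Big).$$
Here $E$ runs over finite subsets of $\{j\ge j(t)\}$, $q_t$ is a probability density, and $\int e_{t,E}q_t=0$.

Let $j=\max E$, and let $p_\pm$ be the left side with $s_j=\pm1$. Averaging over the other signs gives
$$|q_te_{t,E}|\le\tfrac12\mathbb E|p_+-p_-|\le\|p_\zeta'\|_\infty c_j.$$
There are $2^{j-j(t)}$ sets with maximum $j$, so the series converges absolutely and uniformly. By the Cauchy–Schwarz inequality, $q_te_{t,E}^2\le\mathbb E(\sqrt{p_+}-\sqrt{p_-})^2$. By (4), the norm of $e_{t,E}$ in $L^2(q_t)$ is therefore at most $\sqrt I\,c_j$. Now (7) gives, for small $\kappa$,
$$\sigma_t:=\sum_E\|e_{t,E}\|\le2\sqrt I\,c_{j(t)},\qquad\sum_{t>k}\sigma_t^2\le4I\sum_jm_jc_j^2\le\log2.$$

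For a pattern $T$, put $E_t=\{j:(t,j)\in T\}$. With products taken over the times at which $E_t\ne\emptyset$, define
$$e_T=\prod_te_{t,E_t}(Y_t),\qquad\omega_T=\prod_t\sigma_t\|e_{t,E_t}\|.$$
Then $\sum_T\omega_T=\prod_t(1+\sigma_t^2)\le2$.

Fix a horizon $n$, and keep only times $t\le n$. Let $\nu$ be the law under which $W^+$ is uniform and the $Y_t$ have densities $q_t$, all independently. Given all bits and all $\zeta_t$ at times $t\le0$, the density of $(W^+,Y)$ with respect to $\nu$ is $\sum_Te_TQ_T$.

Terms whose patterns use different sets of times are orthogonal under $\nu$. Within one set of times, the norms $\|e_T\|$ sum to $\prod_t\sigma_t$. The triangle and Cauchy–Schwarz inequalities therefore give, for functions $u_T$ of $W^+$,
$$\Big\|\sum_Te_Tu_T\Big\|_{L^2(\nu)}^2\le\sum_T\omega_T\|u_T\|_2^2.\tag{9}$$

The only part of the density that depends on the past is $\mathcal L=\sum_{T\text{ long}}e_TQ_T$. Let $u$ be the centered indicator of a past event. Its covariance with the indicator of an event determined by $X_{k+1},\dots,X_n$ is at most $\|\mathbb E_{\rm past}[u\mathcal L]\|_{L^2(\nu)}$ in absolute value. Likewise, the total variation distance from independence is at most $(\mathbb E_{\rm past}\|\mathcal L\|_{L^2(\nu)}^2)^{1/2}$. Applying (9) and letting $n\to\infty$ proves (8).

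**Step 3: the polynomials for (ii).** Put
$$P_j(t)=x_{t-m_j}+\sum_{i=1}^{m_j-1}\pi_{j,i}x_{t-i},$$
where the coefficients $\pi_{j,i}$ are, for now, independent fair bits. Then $Q_T=0$ unless the coefficients of $x_1,\dots,x_k$ in $P_T$ all vanish.

Let $j$ occur in a long pair of $T$, and let $t_0$ be the least time paired with $j$. For $1\le u\le k$, the coefficient of $x_u$ contains the bit $\pi_{j,t_0-u}$. This bit does not occur in the coefficients of $x_1,\dots,x_{u-1}$. So the $k$ coefficients all vanish with probability $2^{-k}$.

It follows that
$$\sum_{k\ge1}(3/2)^k\sum_{T\text{ long}}\omega_T\,\mathbb EQ_T^2$$
has mean at most $6$ over the choice of coefficients. Fix coefficients for which it is at most $6$. By (8), $\beta(k+1)^2\le6(2/3)^k$ for all $k\ge1$.

**Step 4: the polynomials for (i).** For $m=m_j$, put
$$\lambda=\lceil\log_2m\rceil,\qquad h=\big\lceil(m\lambda)^{1/(1+\gamma)}/\lambda\big\rceil,\qquad\ell=\lceil(h\lambda)^\gamma\rceil,\qquad i_*=\lfloor m/h\rfloor-1.$$
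If $d_1$ is large, then at every scale $h,\ell\le m/4$ and $\ell\le h\lambda$. Also $m_{j-1}\le h$ for $j\ge2$. Define
$$P_j(t)=\sum_{i=1}^{\ell}y_{t-i}\,z_{t-m-1+i}+\sum_{i=1}^{i_*}\pi_ix_{t-ih}.$$
This polynomial uses at most $2\ell+m/h\le Cn_j$ lags.

Set $\pi_i=0$ for $i>i_*$. We choose $\pi_1,\dots,\pi_{i_*}$ with the following property.

> (P) If $0\in\mathcal T\subset\{0,\dots,m-1\}$ and $\mathcal T$ is covered by $w$ intervals of $\lambda$ integers, then $\sum_{\tau\in\mathcal T}\pi_{i+\tau}$ does not vanish at $4w\lambda$ consecutive indices $i\in[1,i_*]$.

Random bits have property (P) with positive probability. For given $w$ there are at most $m^w2^{w\lambda}m\le2^{3w\lambda}$ choices of $\mathcal T$ and of the run of indices. Read in decreasing order of $i$, each sum contains a new bit $\pi_i$, so each choice fails with probability $2^{-4w\lambda}$. Finally, $\sum_{w\ge1}2^{-w\lambda}<1$.

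We now show that every long pattern satisfies
$$\|Q_T\|_{\rm op}^2\le2^{-k^\gamma/32}.\tag{10}$$
Together with (8), this gives Assumption 3.

Let $j$ be the largest index in a long pair of $T$, and use the parameters of that scale. Let $T_j$ be the set of times paired with $j$, and put $t_0=\min T_j$. Then $k<t_0\le m$ and $T_j\subset(k,2m)$. The pairs of $T$ contribute to $P_T$ as follows.

- A pair of larger index is not long. It involves $y_u$ only for $u>2m$, and $x_u$ only for $u>m$.
- A pair of smaller index involves $y_uz_v$ only for $u-v<m/4$, and $x_u$ only for $u>k-h$.
- A pair $(t,j)$ contributes $y_uz_{2t-u-m-1}$ for $1\le t-u\le\ell$. In these monomials the two subscripts differ by more than $m/2$.

Put $\ell'=\min(\ell,k)$, and define
$$T'=\{t\in T_j:t\le m+k+1-\ell'\},\qquad\mathcal U=\bigcup_{t\in T'}\{t-\ell',\dots,t-1\}.$$
Then $t_0\in T'$ and $\mathcal U\subset[1,2m)$. The bound (10) follows from two claims.

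*Claim A: $\|Q_T\|_{\rm op}^2\le2^{-|\mathcal U|/2}$.*

Let $\mathsf M$ be the matrix of the coefficients of $y_uz_v$ in $P_T$, restricted to $u\ge1$ and $v\le k$. Condition on all $x_t$, on $y_t$ for $t\le0$, and on $z_t$ for $t>k$. A function of $W^-$ then becomes a function of the free $z$ bits, and a function of $W^+$ becomes a function of the free $y$ bits. The only monomials that involve both groups are those of $\mathsf M$.

The kernel $(-1)^{y^\top\mathsf Mz}$ has operator norm $2^{-\operatorname{rank}(\mathsf M)/2}$, by orthogonality of characters. This is Lindsey's lemma [15]. Averaging over the conditioning gives $\|Q_T\|_{\rm op}^2\le2^{-\operatorname{rank}\mathsf M}$.

For $u\in\mathcal U$, let $t(u)$ be the least element of $T_j$ above $u$. It belongs to $T'$, and $t(u)-u\le\ell'$. By the three observations above, the first non-zero entry of row $u$ is in column $2t(u)-u-m-1$, which is at most $k$. Rows with different first positions are linearly independent. So $\operatorname{rank}\mathsf M\ge|\mathcal V|$, where
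$$\mathcal V=\{2t(u)-u:u\in\mathcal U\}.$$

For each $u\in\mathcal U$, the set $\mathcal V$ contains all the integers from $t(u)+1$ to $2t(u)-u$. Suppose that these lie in a maximal run $[v_1,v_2]$ of $\mathcal V$ with $n$ elements. Then $v_1-1-n\le u\le v_2-2$, which leaves fewer than $2n$ possible values of $u$. Summing over the runs gives $|\mathcal U|\le2|\mathcal V|$. This proves Claim A.

*Claim B: either $Q_T=0$ or $|\mathcal U|\ge k^\gamma/16$.*

If $k\le16h\lambda$, then $|\mathcal U|\ge\ell'\ge k^\gamma/16$. Suppose instead that $k>16h\lambda$, so that $\ell'=\ell<k/16$.

The integers $i$ with $h\le t_0-ih\le k/2$ form a run in $[1,i_*]$ of length at least $k/(2h)-2\ge k/(4h)$. The corresponding gap bits $x_{t_0-ih}$ do not occur in pairs of other indices. They also do not occur in pairs $(t,j)$ with $t\notin T'$, because then $t-m>k/2$. So the coefficient of $x_{t_0-ih}$ in $P_T$ is
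$$\sum_{\tau\in\mathcal T}\pi_{i+\tau},\qquad\mathcal T=\{\tau\ge0:t_0+\tau h\in T'\}\subset\{0,\dots,m-1\}.$$
If $Q_T\ne0$, all these coefficients vanish.

Cover $\mathcal T$ greedily from the left by $w$ intervals of $\lambda$ integers, each starting at a point of $\mathcal T$. Property (P) gives $4w\lambda>k/(4h)$. The starting points correspond to times in $T'$ that are at least $h\lambda\ge\ell$ apart. Hence
$$|\mathcal U|\ge w\ell\ge\frac k{16}(h\lambda)^{\gamma-1}\ge\frac{k^\gamma}{16}.$$
This proves Claim B, and with it (10).

**Step 5: the truncation error.** Single out the bit $z_{-m_j}$ in case (i), and the bit $x_{-m_j}$ in case (ii). Condition on all the other bits. In case (i), restrict to the event $y_{-1}=1$, which has probability $\frac12$.

Flipping the chosen bit flips $P_j(0)$. It does not affect $P_{j'}(t)$ for $j'<j$ and $t\ge-d_j$. By (7), it therefore changes $G_0$ by at least $c_j$, and it changes each of $G_{-d_j},\dots,G_{-1}$ by at most $3c_j$.

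By (4), the two resulting conditional densities $\pi,\pi'$ of $A_{d_j}$ satisfy
$$\int(\sqrt\pi-\sqrt{\pi'})^2\le\tfrac94Id_jc_j^2\le\tfrac14$$
for small $\kappa$. Thus $\int\min(\pi,\pi')\ge\frac12$. Any function of $A_{d_j}$ then estimates $G_0$ with conditional mean squared error at least
$$\frac12\cdot\frac{c_j^2}2\int\min(\pi,\pi')\ge\frac{c_j^2}8.$$
Hence $b(d_j)\ge c_j/4$ in both cases. ∎

For the first row of the table in Section 3, take $n_j=1$ and $P_j(t)=x_{t-m_j}$ in the construction of Step 1. Flipping $x_{-m_j}$ now changes $G_0$ by $2c_j$ and leaves $A_{d_j}$ unchanged. So $b(d_j)\ge c_j\asymp4^{-j}d_j^{-a}$.

### A.4 Proof of Theorem 3

*Part (a).* Put $u_k=\operatorname{Cov}(X_k,\epsilon_0)/\operatorname{Var}(\epsilon_0)$, which is zero for $k<0$. By (3), $U(z)=\sum_{k\ge0}u_kz^k$ is analytic on a disc of radius larger than one. Taking covariances with $\epsilon_0$ in (1) gives
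$$\Big(1-\sum_i\theta_iz^i\Big)U(z)=1\qquad(|z|\le1).$$
So $U$ has no zero on the closed unit disc. Hence $1/U$ is analytic on a larger disc, and its Taylor coefficients decay geometrically.

*Part (b).* Put $\tau_j^2=\sum_{i>j}|\theta_i|^2$. We bound $b(j)$ above and below in terms of these tails.

For the upper bound, fix $k\ge1$ and put $\delta=e^{-c_0k/(r+2)}$. Modify $V_j$ in two ways. Replace $X_{-i}$ by its mean for $j<i\le j+k$, and round $\sum_{i>j+k}\theta_iX_{-i}$ to a grid of mesh $\delta$. The resulting function $H$ has size at most $C\delta^{-r}$. The autocovariances are summable by (3), so
$$\|V_j-H\|_2^2\le C(\tau_j^2-\tau_{j+k}^2+\delta^2).$$
Since $\delta^{-r}\alpha(k)\le C_0\delta^2$, Lemma 1 gives
$$b(j)^2\le C(\tau_j^2-\tau_{j+k}^2+\delta^2).\tag{11}$$

For the lower bound, consider the vectors $\mathbb E[\chi\nabla g(Z)]$, where $|\chi|\le1$ and $\chi$ depends on finitely many lags. They span $\mathbb R^r$. Otherwise some non-zero vector would be orthogonal to $\nabla g(Z)$ almost surely, contrary to Assumption 5. Choose $\chi_1,\dots,\chi_r$ giving a basis, all of them functions of $A_{j_0}$. Fix $j\ge j_0$.

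Let $v$ be a finitely supported sequence that vanishes at the lags $i\le j$. Condition on the coordinates beyond its support. The laws of $\mathbf X_0$ and $\mathbf X_0+\varepsilon v$ are then generated by translates of $p$. At lag $i$, their centers differ by at most
$$|\varepsilon|\Big(|v_i|+\operatorname{Lip}(g)\sum_n|\theta_n||v_{i+n}|\Big).$$
By (4) and Young's inequality, the Hellinger distance between the two laws is at most $C|\varepsilon||v|$.

Take $u=\chi_m(f_0-\mu_j)$, with $1\le m\le r$. The Cauchy–Schwarz inequality gives
$$|\mathbb Eu(\mathbf X_0+\varepsilon v)-\mathbb Eu(\mathbf X_0)|\le C|\varepsilon||v|\big(\|u(\mathbf X_0+\varepsilon v)\|_2+\|u(\mathbf X_0)\|_2\big).$$
The shift leaves $\chi_m$ and $\mu_j$ unchanged. Dividing by $|\varepsilon|$ and letting $\varepsilon\to0$, we obtain by dominated convergence
$$\Big|\mathbb E[\chi_m\nabla g(Z)]^\top\sum_{i>j}\theta_iv_i\Big|\le C|v|\,b(j).$$
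Maximizing over $v$ and using the basis property gives $\tau_j\le Cb(j)$.

Combined with (11), this yields, for some $C\ge2$,
$$\tau_{j+k}^2\le(1-1/C)\tau_j^2+\delta^2\qquad(j\ge j_0).$$
Iterating $k$ times gives $\tau_{j_0+k^2}^2\le e^{-k/C}\tau_{j_0}^2+C\delta^2\le Ce^{-ck}$. Since $k$ is arbitrary, (b) follows.

*Part (c).* By (a) or (b), $\|f^*-f_0\|_\infty\le C/n$ on $[-K,K]^{\mathbb N}$. After inactive units are removed, the hidden layers have width at most $s$. At fixed depth, a network is Lipschitz in its parameters with a constant that is polynomial in $d$. Discretizing the $s$ non-zero parameters, as in [2], gives a $1/n$-net $\mathcal N\subset\mathcal F$ in the supremum norm with
$$\log|\mathcal N|\le\mathcal H:=Cd\log n,\qquad\mathcal H\ge\log n.$$
Let $\tilde f\in\mathcal N$ be nearest to $\hat f$. Write $v_f=f-f^*$ and $\|v\|_n^2=n^{-1}\sum_{t=1}^nv(\mathbf X_t)^2$.

We first bound the empirical error. Hoeffding's lemma, applied conditionally at each time, gives for every $f\in\mathcal N$
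$$\mathbb E\exp\Big(\frac1{8K^2}\Big[\sum_t\epsilon_tv_f(\mathbf X_t)-\frac n4\|v_f\|_n^2\Big]\Big)\le1.$$
So the maximum over $\mathcal N$ of the square bracket has mean at most $8K^2\mathcal H$. Comparing the empirical risks of $\hat f$ and $f^*$ gives
$$\mathbb E\|v_{\tilde f}\|_n^2\le\Delta_n+\frac2n\,\mathbb E\sum_t\epsilon_tv_{\tilde f}(\mathbf X_t)+\frac Cn.$$
Therefore
$$\mathbb E\|v_{\tilde f}\|_n^2\le2\Delta_n+C\mathcal H/n.\tag{12}$$

We now pass to the population error. Choose $k=\lceil C\mathcal H\rceil$ so that $4n\alpha(k)\le e^{-6\mathcal H}$, and put $q=d+k$. We may assume $q\le n$, since otherwise the bound is trivial. Fix $f\in\mathcal N$, and suppose that the variables $u_t=v_f(\mathbf X_t)^2/(4F^2)\in[0,1]$ have mean $\bar u\ge24q\mathcal H/n$.

A residue class modulo $q$ contains $m\ge n/(2q)$ of the times $1,\dots,n$, and their input windows are at least $k$ apart. Put $\lambda=12\mathcal H/(m\bar u)\le1$. With the sum taken over this class, repeated use of (3) gives
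$$\mathbb Ee^{-\lambda\sum u_t}\le e^{-\lambda m\bar u/2}+4m\alpha(k)\le2e^{-6\mathcal H}.$$
By Markov's inequality, $\mathbb P(\sum u_t\le m\bar u/4)\le2e^{-3\mathcal H}$.

Take a union bound over $f$ and over the residue classes. With probability at least $1-2/n$,
$$\|v_f(\mathbf X_0)\|_2^2\le4\|v_f\|_n^2+96F^2q\mathcal H/n\qquad\text{for all }f\in\mathcal N.$$
Apply this to $\tilde f$, and use (12) together with $q\lesssim\mathcal H$. We obtain $R(\hat f,f_0)\le C(\Delta_n+\mathcal H^2/n)$, which is the claimed bound. ∎
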